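# A Lower Bound for Discrete Switching-Time Gradients in On/Off-Control of Scalar Conservation Laws

Claude

*Autonomous unpublished manuscript*

Pfaff and Ulbrich proved that, under nondegeneracy assumptions, tracking functionals for convex scalar conservation laws are differentiable in the switching times of an on/off-control. They asked how a shift of these times should be discretized. We study this question for the Engquist–Osher scheme without source term, using a shock-free example on which it agrees with the Godunov scheme.

For the Greenshields flux, a fixed time grid and any CFL number below one, we prove that no rule that opens the switch within a bounded number of steps yields convergent gradients for all linear objectives. The usual time-averaging rule fails for every uniformly convex flux. For a suitable least-squares functional with a single stationary point, it creates on the order of $1/h$ strict local minima, where $h$ is the mesh size.

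Conversely, gradients converge in the example if the switch opens linearly over $K$ steps with $K\to\infty$ and $Kh\to0$. For linear objectives and general data, they converge locally in $\mathrm L^1$ if the time steps move with the switching times.

**Keywords:** optimal control; scalar conservation law; discrete gradient; rarefaction wave

**AMS Subject Classification:** 49M25; 35L65; 65M08; 65M12

## 1. Introduction

We consider entropy solutions of

$$y_t+f(y)_x=0\quad\text{on } ]0,T[\times\mathbb R,\qquad y(0,\cdot)=u_I, \tag{1.1}$$

where a switch at $x=0$ blocks the flux during off-phases and has no effect during on-phases. The controls are the switching times $\sigma$, and the objective is

$$J(\sigma)=\int_a^b\psi\big(y(T,x;\sigma),y_d(x)\big)\,\mathrm dx,\qquad \psi\in \mathrm C^{1,1}_{\rm loc}(\mathbb R^2),\quad y_d\in \mathrm{BV}(a,b). \tag{1.2}$$

Pfaff and Ulbrich [12] established differentiability of $J$ and an adjoint formula for its gradient. A distinctive feature of their calculus is that it can shift the center of a rarefaction wave, namely the wave released by an on-switch. In [12, §6] they ask how to carry such shifts over to discretized problems. They propose two approaches, one with variable and one with fixed time steps.

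We show that the second approach meets an obstruction. On a fixed grid, one lets the numerical flux through the switch depend on the position of $\sigma$ between the grid times. Theorem 4.1 allows this dependence to be arbitrary during any bounded number of steps. For the Greenshields flux, the gradient of the discrete objective still fails to converge for some linear functional. Theorem 4.2 treats the usual averaging rule for all uniformly convex fluxes and exhibits spurious local minima at a distance from the minimizer that does not shrink with the mesh. Theorem 4.3 shows that neither the bound on the number of steps nor the fixed grid can be omitted from the negative result.

Convergence of discrete sensitivities and adjoints for the Cauchy problem was studied by Ulbrich [17] and by Giles and Ulbrich [7]. There the difficulty comes from shocks, and it is overcome by a numerical viscosity of order $h^\alpha$, $\alpha<1$. Schäfer Aguilar, Schmitt, Ulbrich and Moos [14] allow viscosity of order $h$ by modifying the end data of the adjoint. Schäfer Aguilar and Ulbrich [15] prove convergence of discrete adjoints for boundary controls with switching times.

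Our example has no shocks, and its adjoint end data can be chosen smooth and independent of the state. It does not conflict with these results: the derivative of the discrete objective evaluates the discrete adjoint in the cells adjacent to the rarefaction center, where the continuous adjoint has no single limiting value. We are not aware of an earlier lower bound of this kind. For ordinary differential equations with state-dependent discontinuities, Stewart and Anitescu [16] found gradient errors of order one, and showed that smoothing removes them when the step size is small relative to the smoothing width.

The proof of Theorem 4.1 shows that a rule with correct gradients would interpolate the scheme analytically in time, which is incompatible with its finite speed of propagation. The analytic step borrows the idea of Fatou coordinates at a parabolic fixed point [8, 11]. A related obstruction to embedding discrete time into continuous time is known for branching processes [10]. The other proofs use the classical passage to a Hamilton–Jacobi potential, which was applied to traffic control at a junction in [3].

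In §2 we formulate the discrete problem, and in §3 we collect its basic properties. The main results are stated in §4 and proved in §5.

## 2. Formulation of the discrete on/off-switching problem

Throughout we assume:

**(A1)** $f\in \mathrm C^2(\mathbb R)$, $f(0)=f(1)=0$ and $f''\ge m_{f''}>0$. The initial datum $u_I$ is piecewise $\mathrm C^1$ with values in $[0,1]$.

Let $v_*$ be the minimizer of $f$, and put $f_*=f(v_*)<0$ and $M=\max_{[0,1]}|f'|$. Solutions of the switched problem are understood as in [12, §2.2].

### 2.1 *The scheme*

The Engquist–Osher flux [6] is $F(u,v)=f_*+\varphi_+(u)+\varphi_-(v)$, where

$$\varphi_+(u)=f(\max(u,v_*))-f_*,\qquad \varphi_-(v)=f(\min(v,v_*))-f_*.$$

On the cells $](j-1)h,jh[$ we start from the averages of $u_I$ and set

$$y_j^{n+1}=y_j^n-\frac{\Delta t_n}{h}\big(\kappa_j^nF_j^n-\kappa_{j-1}^nF_{j-1}^n\big),\qquad F_j^n=F(y_j^n,y_{j+1}^n). \tag{2.1}$$

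Here $\kappa_j^n=1$ for $j\ne0$, and $\kappa_0^n\in[0,1]$ is the opening of the switch. For $M\Delta t_n\le h$ the scheme is monotone and conservative, hence an $\ell^1$-contraction [5]. It preserves the range $[0,1]$.

We write $y_h(\cdot;\sigma)$ for the piecewise constant solution at time $T$. Inserting it into (1.2) defines $J_h(\sigma)$.

### 2.2 *Fixed and variable time steps*

For fixed time steps we assume:

**(A2)** $\Delta t_n=\Delta t=T/N$ and $h=\Delta t/\lambda$, where $\lambda\in\,]0,1/M[$ is independent of $N$.

**Definition 2.1 (Switching rule)** A *switching rule of width* $K\in\{1,2,\dots\}$ is a function $\kappa:\mathbb R\to[0,1]$ with $\kappa=0$ on $]-\infty,0]$ and $\kappa=1$ on $[K,\infty[$. It discretizes an on-switch at time $\sigma$ by

$$\kappa_0^n=\kappa(n+1-\sigma/\Delta t).$$

Neither continuity nor monotonicity is required. The *linear ramp* of width $K$ is $\kappa(s)=\min(1,\max(0,s/K))$. For $K=1$ we call it the *averaging rule*, since $\kappa_0^n$ is then the fraction of the step during which the switch is on.

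For *variable time steps*, let $0=\sigma_0<\sigma_1<\dots<\sigma_{r+1}=T$ separate alternating phases. The phase $]\sigma_i,\sigma_{i+1}[$ is divided into $N_i$ equal steps, where $N_i$ depends on $h$ but not on $\sigma$. We take $\kappa_0^n=1$ in on-phases and $\kappa_0^n=0$ in off-phases.

### 2.3 *Example: A queue at a traffic light*

Let $u_I=\mathbb 1_{]0,\infty[}$, and let the switch be off until $\sigma\in\,]0,T[$ and on afterwards. We call this the *queue problem*. By [12, Lem. 3.5], it describes the solution near an on-switch under the nondegeneracy assumptions of that paper. We have

$$y(T,x;\sigma)=R\Big(\frac{x}{T-\sigma}\Big),$$

where $R=(f')^{-1}$ on $[f'(0),f'(1)]$, continued by $0$ on the left and by $1$ on the right. Every functional (1.2) is continuously differentiable, with

$$J'(\sigma)=\int_a^b\psi_y(y,y_d)\,\partial_xf(y)\,\mathrm dx,\qquad y=y(T,\cdot;\sigma). \tag{2.2}$$

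We will mostly use the linear functionals

$$J^b(\sigma)=\int_0^by(T,x;\sigma)\,\mathrm dx,\qquad (J^b)'(\sigma)=f(y(T,b;\sigma))-f_*. \tag{2.3}$$

In the traffic interpretation, $1-y$ is the density and $b-J^b$ is the number of cars on $]0,b[$. The Greenshields flux is $f(y)=y(y-1)$.

## 3. General and structural properties of the discrete problem

In this section we consider the queue problem under (A1) and (A2). Let $Y_j(s)=\mathbb 1_{j\ge1}$ for real $s\le0$. For $s>0$, obtain $Y(s)$ from $Y(s-1)$ by one step of (2.1) with opening $\kappa(s)$. This family does not depend on $h$, and

$$y_j^N=Y_j(s)\qquad\text{with } s=(T-\sigma)/\Delta t. \tag{3.1}$$

**Lemma 3.1** *Let $\kappa$ have width $K$.*

*(i) $Y_j(s)\in[0,v_*[$ for $j\le0$, and $Y_j(s)\in\,]v_*,1]$ for $j\ge1$. Consequently $F_0=f_*$, $F_j=f(Y_j)$ for $j\ge1$, and $F_j=f(Y_{j+1})$ for $j\le-1$. These are also the Godunov fluxes.*

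*(ii) If $s\le k\in\mathbb N$, then $Y_j(s)=1$ for $j>k$ and $Y_j(s)=0$ for $j\le-k$.*

*(iii) $\sup_j|Y_j(s)-R(j/(\lambda s))|\to0$ as $s/K\to\infty$, uniformly over all rules.*

*Proof.* For $j\ge1$, the new value is $Y_j-\lambda f(Y_j)+\lambda q$ with an incoming flux $q\in[f_*,0]$. Since $v\mapsto v-\lambda f(v)$ is strictly increasing on $[0,1]$, this value lies in $]v_*,1]$. The left half-line is symmetric, and (i) follows by induction. Assertion (ii) holds because the stencil has three points.

For (iii), write $s=s_0+n$ with $s_0\in\,]K-1,K]$. By (ii) and monotonicity, $Y(s)$ lies between the translates by $\pm K$ cells of the $n$-th iterate of the unswitched scheme with step data. That iterate is monotone in $j$, and after rescaling it converges to $R$ in $\mathrm L^1_{\rm loc}$ by [5]. Since $R$ is continuous with limits $0$ and $1$, the convergence is uniform. ∎

Thus $J_h\to J$ locally uniformly for every fixed rule.

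The potential $U_j(s)=\sum_{i\le j}Y_i(s)$ satisfies, with $c_*=\lambda|f_*|$,

$$\begin{aligned}U_0(s+1)&=U_0(s)+c_*\kappa(s+1),\\ U_j(s+1)&=U_j(s)-\lambda f\big(U_j(s)-U_{j-1}(s)\big),\qquad j\ge1.\end{aligned} \tag{3.2}$$

**Lemma 3.2** *(i) If $\tilde U$ also solves the second equation of (3.2), then $X=\tilde U-U$ satisfies*

$$X_j(s+1)\le\big(1-\lambda f'(Y_j(s))\big)X_j(s)+\lambda f'(Y_j(s))X_{j-1}(s),\qquad j\ge1. \tag{3.3}$$

*Both coefficients are positive. Where $U$ is differentiable, $X=U'$ satisfies (3.3) with equality.*

*(ii) For the averaging rule, $U_0(s)=c_*s$ for $s\ge0$, and each $U_j$, $j\ge0$, is concave and $\mathrm C^1$ on every interval $[n,n+1]$.*

*Proof.* Assertion (i) is the tangent inequality for $f$, together with Lemma 3.1(i) and (A2). Assertion (ii) follows by induction on $n$, because the second right-hand side in (3.2) is concave and nondecreasing in $(U_{j-1},U_j)$ for increments in $[v_*,1]$. ∎

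## 4. Main results

Let $I\subset\,]0,T[$ be a compact interval of positive length. We measure the gradient error by the total variation $\operatorname{Var}_I(J_h-J)$, which is defined for every rule. For a Lipschitz rule it equals $\|J_h'-J'\|_{\mathrm L^1(I)}$.

**Theorem 4.1 (Failure of all rules of bounded width)** *Consider the queue problem with $f(y)=y(y-1)$ under (A2).*

*(i) For every switching rule there is $b_0>0$ such that*

$$\liminf_{h\to0}\operatorname{Var}_I(J_h^b-J^b)>0\qquad\text{for all } b\in\,]0,b_0[. \tag{4.1}$$

*The same inequality holds for some functional $\int\omega\, y(T,\cdot)\,\mathrm dx$ with $\omega\in \mathrm C_c^\infty(]0,b_0[)$.*

*(ii) For every $K$ there are $\varepsilon,h_0>0$ and a finite set $B\subset\,]0,\infty[$ such that*

$$\max_{b\in B}\operatorname{Var}_I(J_h^b-J^b)\ge\varepsilon$$

*for all $h\le h_0$ and all rules of width $K$. In particular, the rule may depend on $h$.*

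For a fixed Lipschitz rule, the derivatives $(J_h^b)'$ are uniformly bounded by $\ell^1$-contraction. Hence (4.1) implies that no subsequence converges to $(J^b)'$ almost everywhere on $I$.

In the next theorem, $\partial_+$ and $\partial_-$ denote right and left derivatives.

**Theorem 4.2 (Spurious local minima)** *Consider the queue problem under (A1) and (A2) with the averaging rule.*

*(i) Let $0<b<f'(1)(T-\max I)$. Then the inequality in (4.1) holds. Moreover, there is $\delta>0$ such that, for small $h$ and every grid time $\sigma\in I$,*

$$\partial_-J_h^b(\sigma)\le (J^b)'(\sigma)-\delta,\qquad \partial_+J_h^b(\sigma)\ge (J^b)'(\sigma)+\delta.$$

*(ii) For every $\sigma^*\in\,]0,T[$ there are a functional $J=\frac12\int_a^b(y(T,\cdot)-y_d)^2\,\mathrm dx$ with piecewise $\mathrm C^1$ target $y_d$, and a neighborhood $I^*$ of $\sigma^*$, with the following properties. The point $\sigma^*$ minimizes $J$ and is its only stationary point in $]0,T[$. For all small $h$, every grid time in $I^*$ is a strict local minimizer of $J_h$.*

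**Theorem 4.3 (Convergent discretizations)** *Let (A1) hold.*

*(i) Consider the queue problem under (A2) with the linear ramp. For fixed $K$ and $b>0$,*

$$\limsup_{h\to0}\|(J_h^b-J^b)'\|_{\mathrm L^\infty(I)}\le|f_*|/K.$$

*If $K\to\infty$ and $Kh\to0$, then $J_h'\to J'$ in $\mathrm L^\infty(I)$ for every functional (1.2).*

*(ii) Consider any $u_I$ as in (A1), any number $r$ of switches, and variable time steps. Let $\mathcal O\subset\mathbb R^r$ be an open convex set of switching vectors on which $\lambda_0\le\Delta t_n/h\le1/(2M)$, with $\lambda_0>0$ independent of $h$. If $J=\int\omega\,y(T,\cdot)\,\mathrm dx$ with compactly supported $\omega\in\mathrm{BV}(\mathbb R)$, then $\nabla J_h\to\nabla J$ in $\mathrm L^1_{\rm loc}(\mathcal O)$.*

## 5. Proof of the main results

In §§5.1–5.3 we take $f(y)=y(y-1)$ and fix a rule of width $K$. For $s\ge0$ put

$$w_j(s)=\lambda\big(Y_j(s+K)-\tfrac12\big)\quad(j\ge1),\qquad w_j(s)=0\quad(j\le0).$$

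For each $\theta\ge0$, the sequence $w^n=w(n+\theta)$ solves

$$w_j^{n+1}=w_j^n-(w_j^n)^2+(w_{j-1}^n)^2,\qquad j\in\mathbb Z. \tag{5.1}$$

With $\bar w=\lambda/2<1/2$ and $d=K+2$, Lemma 3.1 gives $0<w_j(s)\le\bar w$ for $j\ge1$, and

$$w_d(s)=\bar w\qquad\text{for }0\le s\le1. \tag{5.2}$$

### 5.1 *Estimates for discrete rarefaction waves*

Call a solution of (5.1) *admissible* if $w_j^0=0$ for $j\le0$, $0<w_j^0\le\bar w$ for $j\ge1$, and $w_j^0=\bar w$ for all large $j$. All the sequences $w(n+\theta)$ are admissible. Constants below may depend on the solutions considered, but not on $n$ or $j$.

Define

$$\alpha_0=0,\qquad \alpha_j=\tfrac12+\sqrt{\tfrac14+\alpha_{j-1}^2}.$$

Then $\alpha_1=1$, $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$ and $\frac12<\alpha_j-\alpha_{j-1}\le1$.

**Lemma 5.1** *Let $w,\tilde w$ be admissible.*

*(i) For $n,j\ge1$ we have $w_j^n\le j/n$ and $|w_j^n-w_{j-1}^n|+|w_j^n-\tilde w_j^n|\le C/n$.*

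*(ii) For fixed $j\ge1$, both $nw_j^n$ and $n\inf_{i\ge j}w_i^n$ tend to $\alpha_j$.*

*Proof.* (i) We first derive a discrete Oleinik estimate, cf. [2]. Let $\hat w$ be the solution with data $\bar w\mathbb 1_{j\ge1}$. Its increments $\delta_j^n=\hat w_j^n-\hat w_{j-1}^n$ are nonnegative. With $u=\hat w_{j-1}^n$,

$$\delta_j^{n+1}=\delta_j^n(1-2u-\delta_j^n)+\delta_{j-1}^n(2u-\delta_{j-1}^n).$$

Let $D_n=\max_j\delta_j^n<\frac12$. The function $\chi(x)=\max_{0\le\delta\le D_n}\delta(x-\delta)$ is convex and vanishes at $0$. Therefore

$$\delta_j^{n+1}\le\chi(1-2u)+\chi(2u)\le\chi(1)=D_n-D_n^2.$$

It follows that $D_n\le1/n$. By monotonicity, $\hat w_{j-k}^n\le w_j^n,\tilde w_j^n\le\hat w_j^n$ for some fixed $k$. This proves (i).

(ii) For $j=1$ we have $1/w_1^{n+1}-1/w_1^n=1/(1-w_1^n)\to1$. For $j\ge2$, the sequence $x_n=nw_j^n$ is bounded and, by induction on $j$, satisfies

$$x_{n+1}-x_n=\tfrac1n\big(x_n-x_n^2+\alpha_{j-1}^2+o(1)\big).$$

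The quadratic polynomial is positive on $[0,\alpha_j[$ and negative on $]\alpha_j,\infty[$. Since $\sum1/n=\infty$, we get $x_n\to\alpha_j$.

Finally, the solution with data $\inf_{i\ge j}w_i^0$ is admissible, nondecreasing in $j$, and lies below $w$. Applying the first limit to it gives the second. ∎

Write $\Delta w^n=w^{n+1}-w^n$ and $\nabla w_j=w_j-w_{j-1}$.

**Lemma 5.2 (Smoothness in time)** *If $w$ is admissible and $p\ge1$, then $\|\Delta^pw^n\|_\infty\le C_p\,n^{-(p+4)/5}$.*

*Proof.* The case $p=1$ follows from Lemma 5.1(i). Assume the assertion up to order $p$. Fix $j\ge1$ and a large $n$, and set

$$L=\lfloor n^{2/5}\rfloor,\qquad \gamma=2w_j^n,\qquad H=\mathrm{Id}-\gamma\nabla,\qquad u^m=\Delta^pw^m.$$

By (5.1) and the discrete Leibniz rule, $u^{m+1}=Hu^m-\nabla\varrho^m$, where

$$\varrho^m=(w^m+w^{m+p}-\gamma)u^m+\sum_{k=1}^{p-1}\binom pk\Delta^kw^m\,\Delta^{p-k}w^{m+k}.$$

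For $n-L\le m\le n$ and $j-L-1\le i\le j$, Lemma 5.1(i) gives $|w_i^m+w_i^{m+p}-\gamma|\le CL/n$. With the induction hypothesis, this yields $|\varrho_i^m|\le Cn^{-3/5}n^{-(p+4)/5}$ in that region.

The operator $H^L$ is convolution with the binomial distribution with parameters $L$ and $\gamma$. This distribution is unimodal, with maximum at most $C(L\gamma(1-\gamma))^{-1/2}$. Since $\gamma\le2\bar w<1$,

$$\|H^{L+1}-H^L\|_{\ell^\infty\to\ell^\infty}\le CL^{-1/2}.$$

Duhamel's formula from time $n-L$ now gives

$$|u_j^{n+1}-u_j^n|\le C\big(L^{-1/2}+Ln^{-3/5}\big)n^{-(p+4)/5}\le Cn^{-(p+5)/5}.\qquad∎$$

### 5.2 *Interpolation between grid times*

From now on $w^n=w(n)$. Put $\nu=10d+3$ and $p=5\nu$. The polynomial

$$P^n(z)=\sum_{k=0}^p\binom zk\Delta^kw^n$$

takes the values $w^n,\dots,w^{n+p}$ at $z=0,\dots,p$.

**Lemma 5.3** *Uniformly for $j\ge1$ and complex $|z|\le3$,*

$$P_j^n(z)=w_j^n\big(1+O(1/n)\big), \tag{5.3}$$

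$$\sum_{i=1}^j\big(P_i^{n+1}(z)-P_i^n(z)\big)=-P_j^n(z)^2+O(n^{-\nu}). \tag{5.4}$$

*Proof.* For $n\le m\le n+p$, equation (5.1) and Lemma 5.1(i) give $|\Delta w_j^m|\le C(w_j^n+1/n)/n$. By Lemma 5.1(ii), $w_j^n\ge1/(2n)$ for all $j\ge1$ and large $n$. This proves (5.3).

Since $\sum_{i=1}^j\Delta w_i^m=-(w_j^m)^2$, the left side of (5.4) is the interpolation polynomial of $-P_j^n(\cdot)^2$ at $0,\dots,p$. Expand

$$P_j^n(z)^2=\sum_{k,l=0}^p\binom zk\binom zl\Delta^kw_j^n\,\Delta^lw_j^n.$$

Interpolation reproduces the terms with $k+l\le p$. The coefficients of the other terms are $O(n^{-p/5})$ by Lemma 5.2. ∎

For $\theta\in[0,2]$, we compare the state produced by the rule with this interpolation:

$$Z_j^n=\sum_{i=1}^j\big(w_i(n+\theta)-P_i^n(\theta)\big),\qquad Z_0^n=0. \tag{5.5}$$

For each $n$, the sequence $Z^n$ is bounded, since the summands vanish for large $i$. The next lemma shows that a discrepancy in the first $d$ cells persists at distances of order $n$ from the switch, unless it decays very rapidly.

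**Lemma 5.4 (Dichotomy)** *For each $\theta\in[0,2]$, at least one of the following holds.*

*(a) $w_j(n+\theta)-P_j^n(\theta)=O(n^{1-\nu})$ for $1\le j\le d$.*

*(b) There are a fixed sign $\pm$ and constants $c_1,c_2>0$, $\beta>2$, $j_1$, $n_1$ such that*

$$\pm Z_j^n\ge c_1(w_j^n)^\beta-c_2(w_j^n)^{\beta+1}\qquad\text{for all } j\ge j_1,\ n\ge n_1. \tag{5.6}$$

*Proof.* Put $a_j^n=w_j(n+\theta)+P_j^n(\theta)$ and

$$(\mathcal LX)_j^n=X_j^{n+1}-(1-a_j^n)X_j^n-a_j^nX_{j-1}^n.$$

Equations (5.1) and (5.4) give

$$(\mathcal LZ)_j^n=O(n^{-\nu})\qquad\text{uniformly in } j\ge1. \tag{5.7}$$

By Lemma 5.1 and (5.3), we have $0<a_j^n<1$ for large $n$ and $a_j^n=2w_j^n+O(1/n)$, both uniformly in $j$. For fixed $j$, $na_j^n\to2\alpha_j$.

Suppose that (a) fails. Let $k\le d$ be the first index for which $Z_k^n$ is not $O(n^{1-\nu})$. Choose $\beta\in\,]2\alpha_k,2\alpha_{k+1}[$. Then $2<\beta<2d+2<\nu-1$.

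*Step 1: the cell $k$.* We have $Z_k^{n+1}=(1-a_k^n)Z_k^n+O(n^{-\nu})$. For large $n_0$, the products $\Pi_n=\prod_{m=n_0}^{n-1}(1-a_k^m)$ satisfy

$$\Pi_n=n^{-2\alpha_k+o(1)},\qquad \Pi_n/\Pi_{m+1}\le C(m/n)^\beta\quad(m\ge n).$$

The increments of $Z_k^n/\Pi_n$ are therefore summable. Summing them from $n$ to infinity gives $Z_k^n=\ell\,\Pi_n+O(n^{1-\nu})$ for some $\ell\in\mathbb R$. By the choice of $k$, $\ell\ne0$. Replacing $Z$ by $-Z$ if necessary, we assume $\ell>0$. Then $n^\beta Z_k^n\to\infty$.

*Step 2: each fixed cell $j\ge k$.* We claim that

$$\liminf_{n\to\infty}n^\beta Z_j^n>0. \tag{5.8}$$

Let $j>k$ and assume this for $j-1$. By (5.7), the sequence $\zeta_n=n^\beta Z_j^n$ eventually satisfies

$$\zeta_{n+1}\ge(1-\mu_n/n)\zeta_n+c/n,$$

where $c>0$ and $\mu_n\to2\alpha_j-\beta>0$. This implies (5.8).

*Step 3: barriers.* For $A\ge1$ define

$$(B^+)_j^n=(w_j^n+A/n)^\beta,\qquad (B^-)_j^n=(w_j^n-A/n)^{\beta+1}.$$

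We claim that, for a sufficiently large $A$ and all large $n$,

$$(\mathcal LB^+)_j^n\le-n^{-\beta-1},\qquad(\mathcal LB^-)_j^n\ge0\qquad\text{whenever } w_j^n\ge3A/n. \tag{5.9}$$

Write $u=w_j^n$ and $\delta=u-w_{j-1}^n$, so that $w_j^{n+1}=u-(2u-\delta)\delta$. Take $A$ so large that $|\delta|\le A/n$. Let $\eta(x)=(x\pm A/n)^q$, where $q$ is the relevant exponent. All bases of powers below lie in $[u/3,2u]$. Since $a_j^n\le Cu$, Taylor's formula gives

$$\begin{aligned}&\eta(w_j^{n+1})-(1-a_j^n)\eta(u)-a_j^n\eta(u-\delta)\\&\qquad=\eta'(u)\,\delta\,(a_j^n-2u+\delta)+O(u^{q-1}\delta^2)=O(u^{q-1}n^{-2}),\end{aligned}$$

with constants independent of $A$. To obtain $\mathcal LB^\pm$, we must replace $A/n$ by $A/(n+1)$ in the first term. This changes it by a quantity of sign $\mp$ and of modulus at least

$$q\,(u/3)^{q-1}\frac{A}{n(n+1)}.$$

For large $A$ we thus get $\mp(\mathcal LB^\pm)_j^n\ge u^{q-1}n^{-2}$. As $u\ge1/n$, this proves (5.9).

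*Step 4: comparison.* Choose $j_1\ge k$ with $\alpha_{j_1}>3A$. By Lemma 5.1(ii), $w_j^n\ge3A/n$ for all $j\ge j_1$ and large $n$. By (5.8), there is $c_1>0$ with $Z_{j_1}^n\ge c_1(B^+)_{j_1}^n$ for large $n$. By (5.7) and (5.9), $\mathcal L(Z-c_1B^+)\ge0$ for $j>j_1$ and large $n$. Let $n_1$ be such that all these statements hold for $n\ge n_1$.

At time $n_1$, the barrier $B^-$ has a positive lower bound on $j\ge j_1$. Hence we can choose $c_2$ such that

$$X=Z-c_1B^++c_2B^-$$

is nonnegative for $n=n_1$, $j\ge j_1$. It is also nonnegative for $j=j_1$, $n\ge n_1$, and $\mathcal LX\ge0$ for $j>j_1$. Since $0<a_j^n<1$, induction on $n$ gives $X\ge0$. This implies (5.6). ∎

**Lemma 5.5 (Rigidity)** *Alternative (a) fails for some $\theta\in[0,2]$.*

*Proof.* Assume that (a) holds for every $\theta\in[0,2]$. No uniformity in $\theta$ is needed. In this proof we restrict all sequences to the components $1,\dots,d$ and use the maximum norm. These components evolve under the polynomial map

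$$\Phi:\mathbb C^d\to\mathbb C^d,\qquad\Phi(u)_j=u_j-u_j^2+u_{j-1}^2,\qquad u_0=0.$$

Since $\|D\Phi(u)-\mathrm{Id}\|\le4\|u\|$, the map $\Phi$ has a holomorphic inverse $\Psi$ near $0$ with $\|D\Psi(u)\|\le1+5\|u\|$. For large $m$, $\Psi$ therefore has Lipschitz constant at most $1+10d/m$ on the ball $\mathcal B_m=\{\|u\|\le2d/m\}$.

By Lemmas 5.1 and 5.3, $\|P^m(z)\|\le3d/(2m)$ for large $m$, and $P^{m+1}=\Phi(P^m)+O(m^{-\nu})$. Hence

$$\|\Psi(P^{m+1}(z))-P^m(z)\|\le Cm^{-\nu},\qquad |z|\le3.$$

Fix $n_0$ so large that these statements hold for $m\ge n_0$, together with

$$(1+10d/m)(m+1)^{2-\nu}+Cm^{-\nu}\le m^{2-\nu}\le d/(2m).$$

This is possible because $\nu-2>10d$. Downward induction on $m$ shows that the iterates

$$Q^{m,n}(z)=\Psi^{\,n-m}(P^n(z)),\qquad n_0\le m\le n,$$

are well defined, satisfy $\|Q^{m,n}-P^m\|\le m^{2-\nu}$, and lie in $\mathcal B_m$. Thus the functions $Q^{n_0,n}$ are holomorphic and uniformly bounded on $|z|<3$.

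For $\theta\in[0,2]$, Lemma 5.1(i) gives $w(m+\theta)\in\mathcal B_m$. Hence $w(m+\theta)=\Psi(w(m+1+\theta))$ for $m\ge n_0$. By (a),

$$\|Q^{n_0,n}(\theta)-w(n_0+\theta)\|\le\prod_{m=n_0}^{n-1}\Big(1+\frac{10d}m\Big)\,O(n^{1-\nu})=O(n^{-2}).$$

By Montel's theorem, a subsequence of $Q^{n_0,n}$ has a holomorphic limit, and this limit agrees with $w(n_0+\cdot)$ on $[0,2]$. So $w$ is real analytic on $]n_0,n_0+2[$.

On $]-\infty,\frac12[^d$, the triangular map $\Phi$ is injective with invertible Jacobian. It is therefore an analytic diffeomorphism onto its image. The relation $w(s+1)=\Phi(w(s))$ now propagates analyticity in both directions, and $w$ is analytic on $]0,\infty[$. By (5.2), $w_d\equiv\bar w$. This contradicts $w_d(n)\le d/n$. ∎

### 5.3 *Proof of Theorem 4.1*

(i) By Lemmas 5.4 and 5.5, there is $\theta\in[0,2]$ for which (5.6) holds. Put

$$\tau_s=T-(s+K)\Delta t,\qquad j=\lfloor b/h\rfloor,\qquad e_h^b=J_h^b-J^b.$$

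The following expansions are uniform for $\tau_n\in I$ and $0\le b\le(T-\max I)/2$. In this range $n$ is of order $1/h$. Lemma 3.1(iii) gives

$$w_j^n=\frac{\lambda b}{2(T-\tau_n)}+o(1). \tag{5.10}$$

Moreover,

$$\sum_{i=1}^j\big(P_i^n(\theta)-w_i^n\big)=-\sum_{k=1}^p\binom\theta k\Delta^{k-1}(w_j^2)^n=-\theta(w_j^n)^2+O(1/n).$$

By Lemma 5.1(i), the cell cut by $x=b$ contributes $O(h/n)$ to the next difference. Thus

$$J_h^b(\tau_{n+\theta})-J_h^b(\tau_n)=\frac h\lambda\big(Z_j^n-\theta(w_j^n)^2+O(1/n)\big).$$

Since $(J^b)'(\sigma)=b^2/(4(T-\sigma)^2)$, equation (5.10) yields

$$e_h^b(\tau_{n+\theta})-e_h^b(\tau_n)=\frac h\lambda\big(Z_j^n+o(1)\big). \tag{5.11}$$

Choose $b_0\le(T-\max I)/2$ so small that the main term of (5.10) is less than $c_1/(2c_2)$ for $b\le b_0$. For $b\in\,]0,b_0[$, inequality (5.6) gives $\delta>0$ such that

$$\pm\big(e_h^b(\tau_{n+\theta})-e_h^b(\tau_n)\big)\ge\delta h \tag{5.12}$$

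for small $h$ and all $\tau_n\in I$. The intervals $[\tau_{n+\theta},\tau_n]$ with even $n$ have disjoint interiors, and $|I|/(2\lambda h)+O(1)$ of them lie in $I$. Summation proves (4.1).

For the smooth weight, note that (5.12) holds with one sign and one $\delta$ for all $b\in[b_0/4,b_0/2]$. Also $|Z_j^n|\le Cj/n$ by Lemma 5.1(i) and (5.3), so (5.11) is at most $h(Cb+o(1))$ in modulus. Let $\omega$ increase smoothly from $0$ to $1$ on $[b',2b']$, decrease smoothly to $0$ on $[b_0/4,b_0/2]$, and be constant on the remaining intervals. Then $\int\omega y\,\mathrm dx=-\int\omega'(b)J^b\,\mathrm db$, and likewise for $y_h$. For small $b'>0$, this functional satisfies (5.12) with $\delta/2$.

(ii) The rules of width $K$ form a compact space under pointwise convergence, by Tychonoff's theorem. For a rule $\kappa$, fix $\theta$, $b$, $\delta$ and a mesh threshold for which (5.12) holds. The states $w(0)$ and $w(\theta)$ depend continuously, in the $\ell^1$-distance, on finitely many values of $\kappa$. For another rule $\tilde\kappa$ of width $K$, contraction gives

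$$|\tilde J_h^b(\tau_{n+\vartheta})-J_h^b(\tau_{n+\vartheta})|\le\frac h\lambda\|\tilde w(\vartheta)-w(\vartheta)\|_{\ell^1},\qquad\vartheta\in\{0,\theta\}.$$

Hence (5.12) holds with $\delta/2$ on a neighborhood of $\kappa$, with the same $b$ and the same threshold. A finite subcover provides $B$, $\varepsilon$ and $h_0$. ∎

*Remark 5.6* The initial off-phase is not essential. Let $u_I\equiv\frac12$, and let the switch be on until a fixed time $\sigma_{\rm off}\in\,]0,\min I[$, which the scheme rounds to the grid. This off-switch is nondegenerate in the sense of [12, Def. 4.4]. Lemma 3.1(i) remains valid with closed intervals. During the off-phase, $S_j=\sum_{i=1}^j(1-y_i)$ satisfies

$$S_j^{n+1}\le(1-\lambda/2)S_j^n+(\lambda/2)S_{j-1}^n,\qquad S_0^n=0.$$

After $n$ such steps, $S_j\le j\,\mathbb P(\mathrm{Bin}(n,\lambda/2)<j)$. For $b<(\min I-\sigma_{\rm off})/4$ and $j=\lceil b/h\rceil$, this is exponentially small in $1/h$ when the switch reopens. The cells $1,\dots,j$ receive no information from the right. By contraction, $J_h^b$ thus differs from its value in the queue problem by $o(h)$. The functional $J^b$ is unchanged, since the outgoing shock has passed $x=b$ by time $\sigma$ and keeps a nonnegative speed. Therefore (5.12) and (4.1) persist for small $b$.

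### 5.4 *Proof of Theorem 4.2*

We return to a general flux and use the averaging rule. By Lemma 3.2(ii),

$$D_j^n=U_j(n+\tfrac12)-\tfrac12\big(U_j(n)+U_j(n+1)\big)\ge0,\qquad j\ge0.$$

**Lemma 5.7** *For every compact $\mathcal V\subset\,]v_*,1[$ there is $\delta_0>0$ such that $D_j^n\ge\delta_0$ whenever $n$ is large and $Y_j(n)\in\mathcal V$.*

*Proof.* We use (3.3) along the times $s=n+\frac12$, with the three comparison solutions

$$\tilde U_j(s)=U_j(s-\tfrac12),\qquad \tilde U_j(s)=U_j(s+\tfrac12),\qquad \tilde U_j(s)=U_{j+1}(s).$$

In each case $X_0(s+1)\le X_0(s)$. Iteration from $m+\frac12$ to $n+\frac12$ yields a probability vector $(\mu_k)_{k\ge0}$, the same in all three cases, such that

$$X_j(n+\tfrac12)\le\sum_k\mu_kX_k(m+\tfrac12).$$

Averaging the first two inequalities gives

$$D_j^n\ge\sum_k\mu_kD_k^m. \tag{5.13}$$

The function $U_1(1+\theta)=1-\lambda f(1-\theta c_*)$ is strictly concave on $[0,1]$, so $D_1^1>0$. Apply (5.13) between the times $1$ and $m$. Since the coefficients in (3.3) are positive, we obtain $d_m:=\min_{1\le k\le m}D_k^m>0$.

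Let $v=Y_j(n)$. In the second comparison, $X(\frac12)$ equals $c_*/2$ at index $0$ and vanishes elsewhere. Thus $X_k(m+\frac12)\le c_*/2$ for all $k$, and it vanishes for $k>m$. Consequently

$$\frac\lambda2|f(v)|-D_j^n\le\frac{c_*}2\sum_{k=0}^m\mu_k.$$

The third comparison gives

$$Y_{j+1}(n+\tfrac12)\le1-\mu_0\big(1-Y_1(m+\tfrac12)\big).$$

Combining these inequalities with Lemma 3.1(iii), we find, for fixed $m$ and $n\to\infty$,

$$\sum_{k=1}^m\mu_k\ge\frac{f(v)}{f_*}-\frac{1-v}{1-Y_1(m+\frac12)}-\frac{2D_j^n}{c_*}-o(1).$$

Strict convexity gives $f(v)/f_*>(1-v)/(1-v_*)$ on $\mathcal V$, and $Y_1(m+\frac12)\to v_*$ as $m\to\infty$. We may therefore fix $m$ so that the first two terms on the right have a sum of at least $2\gamma>0$ on $\mathcal V$. For large $n$, (5.13) gives $D_j^n\ge d_m(\gamma-2D_j^n/c_*)$. Rearranging proves the lemma. ∎

*Proof of Theorem 4.2.* (i) Under (3.1), $J_h^b(\sigma)=hG(s)$, where $G+U_0$ is a convex combination of $U_j$ and $U_{j+1}$ with $j=\lfloor b/h\rfloor$. Consider a time step that meets $I$, and let $[n,n+1]$ be the corresponding interval of $s$. There $G$ is concave. By Lemmas 3.1(iii) and 5.7, it exceeds its chord by at least some $\delta_0>0$ at the midpoint. By (3.2) and (2.3), the slope of the chord is $-\lambda(J^b)'(\sigma)+o(1)$. Hence

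$$\begin{aligned}G'(n+)&\ge-\lambda(J^b)'(\sigma)+2\delta_0-o(1),\\ G'((n+1)-)&\le-\lambda(J^b)'(\sigma)-2\delta_0+o(1).\end{aligned}$$

Since $\mathrm ds/\mathrm d\sigma=-1/(\lambda h)$, the one-sided inequalities follow with $\delta=\delta_0/\lambda$. The midpoint gap also shows that $J_h^b-J^b$ has variation at least $2\delta_0h-o(h)$ on each step. Summing over the steps gives (4.1).

(ii) Fix $0<b<f'(1)(T-\sigma^*)$ and $a=-T/\lambda$. Both $y(T,\cdot)$ and $y_h$ vanish to the left of $a$, and both have integral $-(T-\sigma)f_*$ over $]a,0[$. Put

$$y^*=y(T,\cdot;\sigma^*),\qquad \omega=1-\frac{f(y^*(b))}{f_*}\mathbb 1_{]a,0[},\qquad y_d=y^*-\omega.$$

Then $J=J_1+J_2+\mathrm{const}$, where

$$J_1=\tfrac12\int_a^b(y-y^*)^2\,\mathrm dx,\qquad J_2=\int_a^b\omega y\,\mathrm dx,$$

and $J_h$ splits in the same way.

The derivative $J_2'(\sigma)=f(y(T,b;\sigma))-f(y^*(b))$ is negative for $\sigma<\sigma^*$ and positive for $\sigma>\sigma^*$. Since $y(T,x;\sigma)$ is monotone in $\sigma$ for each $x$, we also have $(\sigma-\sigma^*)J_1'(\sigma)\ge0$. So $\sigma^*$ is the minimizer and the only stationary point of $J$.

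We have $J_{2,h}-J_2=J_h^b-J^b$. Take $\delta$ from (i) for an interval around $\sigma^*$. By contraction, $\sigma\mapsto y_h\in \mathrm L^1(a,b)$ has Lipschitz constant at most $2|f_*|$. Therefore

$$|\partial_\pm J_{1,h}(\sigma)|\le2|f_*|\,\|y_h(\cdot;\sigma)-y^*\|_\infty.$$

By Lemma 3.1(iii), there is a neighborhood $I^*$ of $\sigma^*$ on which this bound and $|J_2'|$ are both at most $\delta/3$ for small $h$. At every grid time in $I^*$ we then have $\partial_-J_h\le-\delta/3$ and $\partial_+J_h\ge\delta/3$. ∎

### 5.5 *Proof of Theorem 4.3*

(i) For the linear ramp, $U_0(s)=c_*\sum_{i\ge0}\kappa(s-i)$ is piecewise affine. Its slope changes by at most $c_*/K$ at each integer and equals $c_*$ for $s>K$. For $s\notin\mathbb Z$ put

$$X_j^\pm(s)=U_j(s\pm1)-U_j(s)\mp U_j'(s).$$

These functions satisfy (3.3), vanish for $s<-1$, and obey $X_0^\pm\le c_*/K$. Hence $X_j^\pm\le c_*/K$ for $j\ge0$. The mirror image of the argument covers $j\le0$. Thus

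$$U_j(s+1)-U_j(s)-\frac{c_*}K\le U_j'(s)\le U_j(s)-U_j(s-1)+\frac{c_*}K.$$

The function $W_h(x)=\partial_\sigma\int_{-\infty}^xy_h$ is piecewise affine with nodal values $-U_j'(s)/\lambda$. If $Kh\to0$, Lemma 3.1 gives

$$\|W_h-f(y(T,\cdot;\sigma))\|_\infty\le|f_*|/K+o(1),\qquad W_h(0)=f_*,$$

uniformly for $\sigma\in I$ off the time grid. Since $(J_h^b)'=W_h(b)-W_h(0)$, the first assertion follows.

On the right half-line, the scheme is the upwind scheme with the boundary value $v^n\in[v_*,1]$ defined by $f(v^n)=\kappa_0^nf_*$. This value is nonincreasing in $n$, so $v^n\le y_1^n\le y_2^n\le\cdots$ by induction. The left half-line is symmetric, and hence $y_h$ is monotone. It follows that $\omega_h=\mathbb 1_{]a,b[}\psi_y(y_h,y_d)$ is bounded in $\mathrm{BV}(\mathbb R)$. It converges uniformly to $\omega=\mathbb 1_{]a,b[}\psi_y(y,y_d)$. From $J_h'=\int\omega_h\,\partial_xW_h\,\mathrm dx$ and (2.2) we get

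$$|J_h'-J'|\le\operatorname{Var}(\omega_h)\,\|W_h-f(y)\|_\infty+\|\omega_h-\omega\|_\infty\|\partial_xf(y)\|_{\mathrm L^1}.$$

The right side tends to zero uniformly when $K\to\infty$ and $Kh\to0$.

(ii) Define $V_j^0=\int_0^{jh}u_I\,\mathrm dx$ and

$$V_j^{n+1}=V_j^n-\Delta t_n\,\kappa_j^n\,F\Big(\frac{V_j^n-V_{j-1}^n}h,\frac{V_{j+1}^n-V_j^n}h\Big). \tag{5.14}$$

The difference quotients of $V^n$ solve (2.1). Extend $\varphi_\pm$ affinely outside $[0,1]$. Since $2M\Delta t_n\le h$, the scheme (5.14) is monotone. Let $V_h$ be its piecewise bilinear interpolant.

We first identify the limit for fixed $\sigma$. The exact solution has a Lipschitz potential $V$ with $V_x=y$, $V_t=-f(y)$ and $V(0,0)=0$. It is constant along $x=0$ during each off-phase. Away from these segments it is a viscosity solution of $V_t+f(V_x)=0$. This is the equivalence of entropy and viscosity solutions [9], applied locally by finite speed of propagation.

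The functions $V_h$ are uniformly Lipschitz. By monotonicity and consistency, every locally uniform limit is a viscosity solution away from the same segments [1]. It is constant along each segment and has the same initial values as $V$. Lipschitz viscosity solutions with equal initial and lateral boundary values coincide [4]. Applying this phase by phase gives $V_h\to V$ locally uniformly.

We next prove semiconcavity in $\sigma$. Put $C_1=M^2/(\lambda_0m_{f''})$. The $\mathrm C^1$-functions

$$(\tau,u)\mapsto\tau\varphi_\pm(u)+\frac{C_1}{2h}\tau^2$$

are convex for $\tau\ge\lambda_0h$ and $u\in[0,1]$. Indeed, on either side of $u=v_*$ their Hessians are positive semidefinite, because $(\varphi_\pm')^2\le C_1\lambda_0\varphi_\pm''$. Hence the right side of (5.14) minus $C_1\Delta t_n^2/h$ is jointly concave in $(\Delta t_n,V^n)$ for difference quotients in $[0,1]$. It is nondecreasing in $V^n$ and commutes with the addition of constants. As each $\Delta t_n$ is affine in $\sigma$, induction shows that

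$$\sigma\mapsto V_h(T,x;\sigma)-C_1\sum_{i=0}^r\frac{(\sigma_{i+1}-\sigma_i)^2}{N_ih}$$

is concave on $\mathcal O$. The numbers $1/(N_ih)$ are bounded by the CFL condition. Thus $V_h(T,x;\cdot)$ is semiconcave with a constant independent of $h$ and $x$.

Since $|V_h(T,x;\sigma)-V_h(0,x)|\le C$, the gradients $\nabla_\sigma V_h(T,x;\cdot)$ are bounded on compact subsets of $\mathcal O$, uniformly in $h$ and $x$. Gradients of pointwise convergent concave functions converge wherever the limit is differentiable [13, Thm. 24.5]. For each $x$ we therefore have

$$\nabla_\sigma V_h(T,x;\cdot)\to\nabla_\sigma V(T,x;\cdot)\qquad\text{in }\mathrm L^1_{\rm loc}(\mathcal O).$$

Finally, $J_h=-\int V_h(T,x;\cdot)\,\mathrm d\omega(x)$, and likewise for $J$. Dominated convergence with respect to the finite measure $|\mathrm d\omega|$ completes the proof. ∎

## 6. Conclusion and future work

For the Engquist–Osher scheme without source term, the two approaches proposed in [12] behave differently. Variable time steps reproduce the gradients of linear objectives. On a fixed grid, already for the Greenshields flux and a single released queue, these gradients can all converge only if the opening of the switch takes an unbounded number of steps. Linear ramps of growing width suffice in that problem.

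The lower bound concerns the derivative of the discrete objective. It makes no statement about methods that insert a numerical adjoint into the continuous gradient formula of [12].

Several questions remain open. Our proof gives no explicit dependence of the lower bound on $K$, while Theorem 4.3(i) gives an upper bound of order $1/K$. We have proved the failure of all rules of bounded width only for the Greenshields flux. We have not treated source terms or other schemes, such as the Lax–Friedrichs scheme. It would also be useful to combine variable time steps with the end data modification of [14], in order to handle nonlinear objectives in the presence of shocks.

## References

[1] G. Barles and P.E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal. 4 (1991), pp. 271–283.

[2] Y. Brenier and S. Osher, *The discrete one-sided Lipschitz condition for convex scalar conservation laws*, SIAM J. Numer. Anal. 25 (1988), pp. 8–23.

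[3] P. Cardaliaguet and P.E. Souganidis, *An optimal control problem of traffic flow on a junction*, arXiv:2312.15418.

[4] M.G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc. 277 (1983), pp. 1–42.

[5] M.G. Crandall and A. Majda, *Monotone difference approximations for scalar conservation laws*, Math. Comp. 34 (1980), pp. 1–21.

[6] B. Engquist and S. Osher, *One-sided difference approximations for nonlinear conservation laws*, Math. Comp. 36 (1981), pp. 321–351.

[7] M. Giles and S. Ulbrich, *Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2*, SIAM J. Numer. Anal. 48 (2010), pp. 882–904 and 905–921.

[8] M. Hakim, *Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity*, Duke Math. J. 92 (1998), pp. 403–428.

[9] K.H. Karlsen and N.H. Risebro, *A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws*, Nonlinear Anal. 50 (2002), pp. 455–469.

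[10] S. Karlin and J. McGregor, *Embeddability of discrete time simple branching processes into continuous time branching processes*, Trans. Amer. Math. Soc. 132 (1968), pp. 115–136.

[11] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[12] S. Pfaff and S. Ulbrich, *Optimal control of nonlinear hyperbolic conservation laws by on/off-switching*, Optim. Methods Softw. 32 (2017), pp. 904–939.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] P. Schäfer Aguilar, J.M. Schmitt, S. Ulbrich, and M. Moos, *On the numerical discretization of optimal control problems for conservation laws*, Control Cybernet. 48 (2019), no. 2.

[15] P. Schäfer Aguilar and S. Ulbrich, *Convergence of numerical adjoint schemes arising from optimal boundary control problems of hyperbolic conservation laws*, preprint, TU Darmstadt.

[16] D.E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math. 114 (2010), pp. 653–695.

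[17] S. Ulbrich, *Optimal control of nonlinear hyperbolic conservation laws with source terms*, Habilitation thesis, Technische Universität München, 2001.
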